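# Rare regions limit the stability of synchrony in large spatial maps of excitatory and inhibitory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ladenbauer *et al.* concluded that, for sufficiently weak couplings, stable synchrony in a random network of threshold-model neurons carries over to a spatial map. We determine, up to constant factors, how weak the couplings must be. We consider two-dimensional maps of $N\to\infty$ neurons with fixed in-degrees and equal Gaussian ranges of excitation and inhibition. The number of neurons within range grows like a fractional power of $N$, and the local connection density $q$ is bounded, with $q\log N$ large. The master stability function is assumed negative in the open unit disc. Let $r$ be the root sum of squares of the synaptic weights onto a neuron. Synchrony in random networks is linearly stable whenever $r$ is below a constant. In the map, the critical value of $r$ is of order $(q\log N)^{-1/2}$ for randomly placed neurons and $(q\log N)^{-1/4}$ for regularly placed neurons. The loss disappears if Dale's law is dropped. We prove instability by a rare-region argument, and stability by a maximum principle for signed couplings that needs no spectral gap.

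## I. Introduction

The master stability function (MSF) [1] reduces the stability of synchrony to the location of the eigenvalues of the coupling matrix. Ladenbauer *et al.* [2] extended it to delay-coupled threshold-model neurons and found adaptation regimes in which the unit disc is stable. From the spectra of networks of 500 neurons they inferred that a randomly connected cortical column predicts the stability of a spatially structured map, provided that the couplings are not too strong. We ask how this proviso depends on the size of the map.

Without space, a row sum constraint removes the outlying eigenvalues that Dale's law would otherwise create [3,4]. Band matrices have been treated with centered entries and with perturbations of bounded rank [5], but the mean of a map has unbounded rank and unbounded norm. Work on spatial excitatory-inhibitory networks covers localization in chains [6], spectral estimates [7], and instabilities caused by unequal connection ranges [8]. Numerical spectra also suggest that a row sum constraint is less effective in space [9]. To our knowledge, the size dependence of the admissible coupling has not been determined.

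Here we prove matching upper and lower bounds on it. We take equal ranges for excitation and inhibition, so that the averaged connectivity is a positive Gaussian kernel at every coupling strength. Any instability is therefore due to fluctuations. The mechanism combines two familiar ideas, balanced amplification [10] and the rare regions of Lifshitz [11].

## II. Network model

We use the adaptive exponential integrate-and-fire network of Ref. [2],

$$\dot V_i=-V_i+e^{V_i}-w_i+I+\lambda\bar c\sum_j C_{ij}s_j(t-\tau),\qquad \tau_w\dot w_i=aV_i-w_i,\qquad \tau_s\dot s_i=-s_i. \tag{1}$$

At threshold, $V_i$ is reset, $w_i$ increases by $b$, and $s_i$ increases by 1. We have factored out the row sum $\bar c=\pm1$, so that $\mathbf C$ has row sum 1. The eigenvalues that remain after deleting one copy of 1 are called *transverse*.

We consider a periodic synchronous solution that crosses threshold transversally and receives no spike at the instant of firing. Let $\Lambda(z)$ be its MSF at the eigenvalue $z$ of $\mathbf C$. Synchrony is *stable* if $\Lambda<0$ at all transverse eigenvalues, and *unstable* if $\Lambda>0$ at one of them. We assume

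$$\Lambda(z)<0\quad\text{for }|z|<1. \tag{2}$$

Ref. [2] found this numerically for dominant excitation with strong subthreshold adaptation, and for dominant inhibition with weak subthreshold adaptation.

Equation (2) implies $\Lambda(z)\to\infty$ as $|z|\to\infty$. Indeed, the perturbation of $s$ decays exponentially between spikes, so the relevant history consists of finitely many numbers. The period map is thus a finite matrix whose entries are polynomials in $z$. It has the multiplier 1 at $z=1$, by time translation, but not at $z=0$. Some coefficient of its characteristic polynomial is therefore a nonconstant polynomial in $z$, and the largest multiplier diverges. The neuron variables are not needed again, and we reuse their symbols.

The *map* is a square torus of integer side $L$, in units of the connection range. We call its unit squares *columns*. It contains $n_\alpha L^2$ neurons of type $\alpha\in\{\mathcal E,\mathcal I\}$, placed in one of two ways:

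- **Random placement:** the positions $x_i$ are independent and uniform.
- **Regular placement:** each $n_\alpha$ is a perfect square, each column is cut into $n_\alpha$ equal squares, and each square contains one neuron of type $\alpha$ at a prescribed position. Lattices are an example.

Every neuron $i$ receives $K_\alpha$ synapses of weight $c_\alpha$ from type $\alpha$. Their sources $j$ are drawn independently from that type, with probability proportional to $e^{-|x_i-x_j|^2/2}$. Repeated synapses add, and autapses are allowed. The row sum condition is $K_{\mathcal E}c_{\mathcal E}+K_{\mathcal I}c_{\mathcal I}=1$. Put

$$n=n_{\mathcal E}+n_{\mathcal I},\quad N=nL^2,\quad K=K_{\mathcal E}+K_{\mathcal I},\quad q=K/n,\quad r^2=K_{\mathcal E}c_{\mathcal E}^2+K_{\mathcal I}c_{\mathcal I}^2 .$$

Thus $r$ is the sparse limit of the eigenvalue radius in Eq. (13) of Ref. [2]. We fix $\gamma\in(0,1/2)$ and let $N\to\infty$ along any sequence of parameters with

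$$N^\gamma\le n\le N^{1-\gamma},\qquad n_\alpha\ge\gamma n,\qquad K_\alpha\ge\gamma K,\qquad \frac1{\log N}\le q\le\frac1\gamma. \tag{3}$$

The symbol $\lesssim$ hides constants that depend only on $\gamma$.

Two comparison networks have the same $N$, $K_\alpha$ and $c_\alpha$. In the *random network*, sources are chosen regardless of distance. In the *map without Dale's law*, they are chosen regardless of type.

## III. Critical coupling strength of spatial maps

Define

$$r_{\rm eff}=r\,(q\log N)^\theta,\qquad \theta=\begin{cases}1/2&\text{for random placement,}\\ 1/4&\text{for regular placement.}\end{cases} \tag{4}$$

Let $R$ be the largest modulus of a transverse eigenvalue.

**Theorem.** *Assume (3). There are constants $a_0,A_0>0$, depending only on $\gamma$, such that each of the following holds with probability tending to one.*

*(i) If $r_{\rm eff}\le a_0$, the map has $R<1$.*

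*(ii) If $r_{\rm eff}\ge A_0$ and $q\log N\ge A_0$, the map has $a_0r_{\rm eff}\le R\le A_0r_{\rm eff}$.*

*(iii) If $r\le a_0$, the random network and the map without Dale's law have $R<1$.*

Under (2), synchrony is stable in cases (i) and (iii). It is unstable in case (ii) once $r_{\rm eff}$ exceeds a constant that also depends on the neuron model. For large $q\log N$, the critical coupling of the map is therefore of order $(q\log N)^{-\theta}$.

In particular, fix $q$ and any $r\in(0,a_0]$, however small. With probability tending to one, synchrony is stable in the random network and unstable in the map with the same neurons, in-degrees and weights. The conclusion of Ref. [2] thus cannot be made uniform in network size, and (i) gives its best possible form up to a constant.

## IV. Effective coupling operator

We first cut off the Gaussian smoothly between the distances $\ell/2$ and $\ell=(\log N)^{2/3}$. If every column contains both types, which has probability $1-o(1)$, this changes the law of the network by $O(N^2Ke^{-\ell^2/8})=o(1)$ in total variation. We work with the truncated model from now on. Let $\kappa$ be its profile, normalized to integral one, and put $\Pi h=\kappa*h$. The derivatives of $\kappa$ up to order four are $O(e^{-|x|^2/3})$.

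Let $g_\alpha=K_\alpha c_\alpha$, so that $g_{\mathcal E}+g_{\mathcal I}=1$ and $|g_\alpha|\le g:=r\sqrt K$. Define

$$\nu_\alpha=\frac1{n_\alpha}\sum_{j\in\alpha}\delta_{x_j},\qquad \rho_\alpha=\kappa*\nu_\alpha,$$

$$(Sh)_i=h(x_i),\qquad (Wu)(x)=\sum_\alpha\frac{g_\alpha}{n_\alpha\rho_\alpha(x)}\sum_{j\in\alpha}\kappa(x-x_j)u_j .$$

Given the positions, the mean of $\mathbf C$ is $SW$. Write $\mathbf C=SW+J$. Then $J\mathbf 1=0$, and $S$ and $W$ preserve constants. For $|z|>\|J\|$ put

$$T(z)=W(1-J/z)^{-1}S=WS+WJ(z-J)^{-1}S. \tag{5}$$

This finite-rank operator satisfies $T(z)1=1$. As in the theory of outliers [4],

$$\det(z-\mathbf C)=\det(z-J)\,\det\big(1-T(z)/z\big). \tag{6}$$

For a union $U$ of columns, a subscript $U$ on $\mathbf C,J,S,W$ or $\Pi$ denotes restriction of both arguments to $U$. We define $T_U$ by (5) with the restricted operators. Equation (6) then holds for $\mathbf C_U$.

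Let $\|h\|_B$ be the Sobolev $H^2$ norm on the column $B$, and let $\mathcal H=\bigoplus_B H^2(B)$. Let $d(B,B')$ be the maximum-norm distance between column centers. For an operator $E$ with blocks $E_{BB'}$, set

$$\|E\|_*=\max_{B,B'}e^{\beta d(B,B')}\|E_{BB'}\|,$$

where $\beta\ge1$ is an absolute constant fixed in Appendix II. By Schur's test, the operator norm on $\mathcal H$ is $\lesssim\|E\|_*$.

Although $g$ may be a power of $N$, the large terms in $T$ cancel (see Appendix I for the proof):

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $u$ be the number of columns within distance $\ell+2$ of $U$, let $2\le m\le(\log N)^2$, and let $Z\ge8C_0r$. With probability at least $1-2u^2e^{-m}-o(1)$, we have $\|J\|\le C_0r$ and*

$$\sup_{|z|\ge Z}\|T_U(z)-\Pi_U\|_*\lesssim r\sqrt{qm'}+\frac{r^2\sqrt{qm}}Z. \tag{7}$$

*Here $m'=m$ for random placement and $m'=1$ for regular placement.*

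The first term comes from the positions and the second from the wiring. For the whole map we take $m=3\log N$ and obtain, with probability $1-o(1)$,

$$\sup_{|z|\ge Z}\|T(z)-\Pi\|_*\lesssim r_{\rm eff}+r_{\rm eff}^2/Z. \tag{8}$$

If $r_{\rm eff}\ge1$ and $Z=A_0r_{\rm eff}$ with $A_0$ large, then $\|T(z)\|<|z|$ for $|z|\ge Z$. By (6), this proves the upper bound in (ii).

## V. Stability of synchrony below the critical coupling

The spectral gap of $\Pi$ is of order $L^{-2}$, while the perturbation (8) may be of constant size. Ordinary perturbation theory therefore does not give (i). Neither does the Perron-Frobenius theorem, since the couplings have both signs.

We use the following maximum principle, proved in Appendix II. It is related in spirit to Bouchon's result on inverse positivity of perturbed M-matrices [12], but it controls complex eigenvalues. We write $E=\operatorname{Re}E+i\operatorname{Im}E$, where both parts preserve real functions.

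**Lemma 2.** *There is $\varepsilon_0>0$, independent of $L$, with the following property. Suppose that $|z|\ge1$, $E1=0$, $\|E\|_*\le\varepsilon_0$ and $\|\operatorname{Im}E\|_*\le\varepsilon_0\,\big|1-z/|z|\big|$. If $(\Pi+E)h=zh$ for a smooth $h\ne0$, then $z=1$ and $h$ is constant. If $E$ is real, $(\Pi+E)h=h+1$ has no smooth solution.*

To prove (i), take $Z=1/2$ in (8) and put $E(z)=T(z)-\Pi$. This function is holomorphic, and it is real for real $z$. Cauchy's estimate gives $\|zE'(z)\|_*\lesssim a_0$ for $|z|\ge1$. Integrating along the arc from $|z|$ to $z$ bounds $\operatorname{Im}E(z)$, so the hypotheses of Lemma 2 hold when $a_0$ is small.

Suppose that $\mathbf Cu=zu$ with $u\neq0$ and $|z|\ge1$, and put $h=Wu$. Then $u=(z-J)^{-1}Sh$ and $T(z)h=zh$. Hence $z=1$ and $u$ is constant. A generalized eigenvector, $\mathbf Cu=u+\mathbf 1$, would give $T(1)h=h+1$, which is impossible. The eigenvalue 1 is therefore algebraically simple, and (i) follows.

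Without Dale's law, $W$ has a single term, of weight $g_{\mathcal E}+g_{\mathcal I}=1$. Appendix I then applies with $g$ replaced by 1, and the bound (8) becomes $O(\sqrt{\log N/n})$ for $r\le a_0$ and $Z=1/2$. The same argument gives $R<1$.

In the random network, the mean matrix maps every vector to a constant vector. The transverse eigenvalues are thus eigenvalues of $J$, and $\|J\|\le C_0r$ by Appendix I B. This proves (iii).

## VI. Instability of synchrony above the critical coupling

Since $\mathbf C$ is not normal, a large eigenvalue of a submatrix need not survive in the full matrix. We therefore work with traces of powers, to which distant regions contribute additively.

Let $t=\varepsilon r_{\rm eff}$, with a small constant $\varepsilon$. Choose $L$ columns $Q_p$ at mutual distances at least $\sqrt L/3$. Let $U_p$ consist of the columns within distance $(\log N)^2$ of $Q_p$, and put $\mathbf C_p=\mathbf C_{U_p}$. These regions are disjoint, because $L\ge N^{\gamma/2}$. To each we assign local data:

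- For random placement, the local data are the positions of the $\mathcal E$ neurons in $Q_p$ and the sources of all synapses whose target is within distance $\ell$ of $Q_p$.
- For regular placement, they are the sources of the $\mathcal E$ synapses onto the $\mathcal E$ neurons in $Q_p$.

Let $\mathcal F$ denote all remaining information, including which neurons lie in each $Q_p$. Given $\mathcal F$, the local data for different $p$ are independent. Appendix III constructs a defect in these data with the following properties.

**Lemma 3.** *There are constants $\varepsilon>0$, $t_0\ge1$ and $M$ with the following property. Suppose that $t\ge\max(t_0,8C_0r)$. For each $p$ there is a law $\mathbb P_p$ under which $\mathcal F$ has the same distribution as under the true law $\mathbb P$. Each of the following has probability $1-o(1)$, uniformly in $p$.*

*(a) Under $\mathbb P$, no eigenvalue of $\mathbf C_p$ exceeds $t$ in modulus.*

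*(b) Under $\mathbb P_p$, at most $M$ eigenvalues of $\mathbf C_p$ exceed $t$ in modulus, and one exceeds $3t$.*

*(c) $\mathbb E[(d\mathbb P_p/d\mathbb P)^2\mid\mathcal F]\le L^{1/2}$.*

The assumptions of (ii) imply the condition on $t$ when $A_0$ is large. On the event (a), $|\operatorname{tr}\mathbf C_p^k|\le Nt^k$ for all $k$.

Let $k_0=\lceil2\log N\rceil$. On the event (b), Dirichlet's approximation theorem gives a $k\in\{k_0,2k_0,\dots,6^Mk_0\}$ for which the $k$th powers of all the large eigenvalues have arguments in $[-\pi/3,\pi/3]$. For this $k$,

$$\operatorname{tr}\mathbf C_p^k\ge\tfrac12(3t)^k-Nt^k\ge4Nt^k. \tag{9}$$

Call $p$ *good* if (c) holds and, given $\mathcal F$, the events (a) and (b) have probability at least $1/2$ under their respective laws. By Markov's inequality, at least half of the $p$ are good with probability $1-o(1)$. Fix such an $\mathcal F$.

By the pigeonhole principle there are a single $k$ and at least $6^{-M}L/2$ good indices $p$ for which (9) has conditional $\mathbb P_p$-probability at least $6^{-M}/2$. By (c) and the Cauchy-Schwarz inequality, its conditional $\mathbb P$-probability is $\gtrsim L^{-1/2}$. For these $p$, comparison with (a) shows that $\operatorname{tr}\mathbf C_p^k$ avoids any given interval of length $2Nt^k$ with conditional probability $\gtrsim L^{-1/2}$.

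A closed walk of length $k$ that comes within distance $\ell$ of $Q_p$ stays in $U_p$, because $(k+1)\ell=o((\log N)^2)$. Hence

$$\operatorname{tr}\mathbf C^k=\sum_p\operatorname{tr}\mathbf C_p^k+(\text{a function of }\mathcal F), \tag{10}$$

and the summands are conditionally independent.

We now use the Kolmogorov-Rogozin inequality [13]. If independent real variables $Y_p$ avoid every interval of length $w$ with probability at least $\delta_p$, then their sum lies in a given interval of length $w$ with probability $O((\sum_p\delta_p)^{-1/2})$. It yields

$$\mathbb P\big(|\operatorname{tr}\mathbf C^k|\le Nt^k\mid\mathcal F\big)\lesssim L^{-1/4}.$$

With probability tending to one, $\mathbf C$ therefore has an eigenvalue of modulus greater than $t$. This eigenvalue is transverse because $t\ge1$. The proof of the theorem is complete.

## VII. Conclusion

For the maps considered here, the quantity that controls linear stability is $r(q\log N)^\theta$ in place of the random-network radius $r$. Dale's law converts local fluctuations of cell density or wiring into strong effective couplings, and a large map contains a region where they are too strong. Regular placement suppresses the density fluctuations and improves the exponent from $1/2$ to $1/4$. The wiring fluctuations remain.

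The loss is only logarithmic, so the result also gives rigorous support to the comparison of columns and maps in Ref. [2] over a wide range of couplings. It is asymptotic and does not contradict the computations for 500 neurons. We have not determined the optimal constants, nor treated unequal ranges or bounded in-degree.

## Appendix I: Estimates for the effective operator

Write $\|Y\|_{(m)}=(\mathbb E\|Y\|^m)^{1/m}$. Extending $h\in H^2(B)$ to a function of period two gives $h=\sum_{k\in\mathbb Z^2}h_k\phi_k$ on $B$, with fixed exponentials $\phi_k$ and $\sum_k(1+|k|)^4|h_k|^2\lesssim\|h\|_B^2$. Any linear map $Y$ on $H^2(B)$ therefore satisfies $\|Y\|^2\lesssim\sum_k(1+|k|)^{-4}\|Y\phi_k\|^2$. For random $Y$ and $m\ge2$, Minkowski's inequality gives

$$\|Y\|_{(m)}\lesssim\sup_k\|Y\phi_k\|_{(m)}. \tag{A.1}$$

### A. The placement term

Let $\Delta_B$ be the sum over $\alpha$ of the norms of $\nu_\alpha-dx$ as functionals on $H^2(B)$. For random placement, Bernstein's inequality and (A.1) give $\|\Delta_B\|_{(m)}\lesssim\sqrt{m/n}$. Hence $\Delta_B\lesssim\sqrt{m/n}$ except with probability $e^{-m}$.

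For regular placement, the oscillation of $h$ on a square of side $\delta=n_\alpha^{-1/2}$ is $\lesssim\|\nabla h\|_{L^2}+\delta\|\nabla^2h\|_{L^2}$, with norms taken on that square. Summing with the Cauchy-Schwarz inequality gives $\Delta_B\lesssim n^{-1/2}$.

In both cases, with probability $1-o(1)$, all $\Delta_B\le n^{-1/4}$. We call such positions *admissible*. Each column then contains at most $2n$ neurons, and $\rho_\alpha\to1$ uniformly together with two derivatives.

Since $\sum_\alpha g_\alpha=1$ and $\int\kappa(x-y)[h(y)-\Pi h(x)]\,dy=0$, we have

$$(WS-\Pi)h(x)=\sum_\alpha\frac{g_\alpha}{\rho_\alpha(x)}\int\kappa(x-y)\,[h(y)-\Pi h(x)]\,\big(\nu_\alpha(dy)-dy\big). \tag{A.2}$$

The Gaussian bounds on $\kappa$ give $\|(WS-\Pi)_U\|_*\lesssim g\max\Delta_B$, where $B$ ranges over the columns within distance $\ell+2$ of $U$. As $g/\sqrt n=r\sqrt q$, this is the first term of (7).

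### B. Norm of the wiring fluctuations

Fix admissible positions and divide $J$ and $z$ by $r$. We use only the following facts. Each target $i$ has $K$ synapses $s$, with weights $|c_s|\lesssim K^{-1/2}$. Their sources $j(s)$ are independent, lie within distance $\ell$, and satisfy

$$\mathbb P(j(s)=j)\lesssim n^{-1}e^{-|x_i-x_j|^2/2}.$$

Call an event *very likely* if, for every fixed $D$, it fails with probability at most $\exp[-(\log N)^D]$ for large $N$. Write $Y\prec y$ if $|Y|\le N^\eta y$ is very likely for every fixed $\eta>0$. For polynomially bounded variables, the exceptional events contribute negligibly to moments of polylogarithmic order.

To obtain spatial decay we use the conjugation of Combes and Thomas [14]. Fix $B'\subset U$ and put $\vartheta_i=\beta\operatorname{dist}(x_i,B')$. Let $\omega_{ij}=e^{\vartheta_i-\vartheta_j}$ for $i,j\in U$, and $\omega_{ij}=0$ otherwise. Then

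$$\tilde J=e^{\vartheta}J_Ue^{-\vartheta}=\sum_s c_s\,e_{i(s)}\xi_s^{T},$$

where $\xi_s$ is $\omega_{i(s)j(s)}e_{j(s)}$ minus its mean. On possible synapses, $\omega_{ij}\le e^{\beta|x_i-x_j|}\le N^{o(1)}$. The Gaussian absorbs this exponential, so for deterministic $y$,

$$\mathbb E|\xi_s^Ty|^2\lesssim|y|_2^2/n. \tag{A.3}$$

Let $A_{ij}$ be $\omega_{ij}^2$ times the number of synapses from $j$ to $i$. The entries of $\mathbb EA$ are $\lesssim q$, and its row and column sums are $\lesssim K$. Moreover $K\ge N^\gamma/\log N$. By Bernstein's inequality, the row and column sums of $A$ are very likely $\lesssim K$. We also have

$$\max_{ij}A_{ij}\prec1,\qquad \|A-\mathbb EA\|\prec\sqrt K. \tag{A.4}$$

The second bound is the matrix Bernstein inequality [15], with summands of norm $N^{o(1)}$ and variance parameter $KN^{o(1)}$.

Symmetrization bounds $\|\tilde J\|_{(m)}$ by a constant times the same moment of $\sum_s\zeta_sc_s\omega_{i(s)j(s)}e_{i(s)}e_{j(s)}^T$, where the $\zeta_s$ are independent standard Gaussians. Given the sources, this matrix has independent centered Gaussian entries with variances $\lesssim A_{ij}/K$.

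For such a matrix, let $\sigma^2$ be the largest row or column sum of the variances, and $\sigma_*^2$ the largest variance. Its expected norm is $O(\sigma+\sigma_*\sqrt{\log N})$ [16, Theorem 3.1]. Gaussian concentration adds $O(\sigma_*\sqrt m)$ for the $m$th moment. Thus $\|\tilde J\|_{(m)}\lesssim1$ for all polylogarithmic $m$, and $\|\tilde J\|\le C_0$ is very likely for a suitable constant $C_0\ge1$.

The same proof with $\omega_{ij}=1$ bounds $J$ itself, both in the map and in the random network.

### C. The wiring term

Let $|z|\ge4C_0$. Put $G=(z-\tilde J)^{-1}$ if $\|\tilde J\|\le2C_0$, and $G=0$ otherwise. For deterministic vectors with $|u|_2,|v|_2\le1$ and $|u|_1\le\sqrt n$, let $Y(u,v)=u^T\tilde JGv$. We always have $|Y|\lesssim1/|z|$. We claim that if also $|u|_\infty,|v|_\infty\le n^{-1/2}$, then

$$\|Y\|_{(m)}\lesssim\frac{\sqrt{m/n}}{|z|}. \tag{A.5}$$

*Mean.* Define $G_s$ like $G$, with the term $s$ deleted from $\tilde J$. It is independent of $\xi_s$. When $\|\tilde J\|\le C_0$, the rank-one resolvent formula gives

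$$\xi_s^TGv=\frac{\xi_s^TG_sv}{1-c_s\xi_s^TG_se_{i(s)}}=\xi_s^TG_sv+O\big(|c_s|\,|\xi_s^TG_se_{i(s)}|\,|\xi_s^TG_sv|\big).$$

The first term has mean zero. By (A.3), the second has mean $O(|c_s|/(n|z|^2))$. Multiplying by $c_su_{i(s)}$ and summing over $s$ gives $|\mathbb EY|\lesssim1/(\sqrt n\,|z|)$.

*Fluctuations.* Let $Y_s'$ be the value of $Y$ after resampling the source of $s$. Put $V=\sum_s\mathbb E'|Y-Y_s'|^2$, where $\mathbb E'$ averages over the new source. Theorem 2 of Ref. [17], applied to real and imaginary parts, gives

$$\|Y-\mathbb EY\|_{(m)}\lesssim\sqrt m\,\|\sqrt V\|_{(m)}\qquad(m\ge2).$$

Put $\hat u=zG^Tu$ and $\hat v=zGv$. Both have Euclidean norm at most 2. When $\|\tilde J\|\le C_0$, the rank-one formula gives

$$V\lesssim\frac1{K|z|^2}\sum_{ij}(A_{ij}+\mathbb EA_{ij})\,|\hat u_i|^2|\hat v_j|^2. \tag{A.6}$$

The first bound in (A.4) now yields $Y\prec1/(\sqrt K\,|z|)$. So far the maximum norms of $u$ and $v$ have not been used.

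Apply this preliminary bound to $\hat u_i=u_i+Y(u,e_i)$ and $\hat v_j=v_j+Y(e_j,v)$. Under the hypotheses of (A.5), it gives $|\hat u|_\infty,|\hat v|_\infty\prec K^{-1/2}$. The sum in (A.6) is therefore very likely

$$\lesssim q+\|A-\mathbb EA\|\,|\hat u|_\infty|\hat v|_\infty\lesssim q .$$

Hence $V\lesssim1/(n|z|^2)$ is very likely, and (A.5) follows.

*Application.* Let $\phi$ be supported in $B'$, with $|\phi|\le1$. At $x\in B$, each derivative of order at most two of $W_UJ_U(z-J_U)^{-1}S_U\phi$ has the form $u^T\tilde JGv$, with $v=S\phi$ and

$$|u_j|\lesssim(g/n)\,e^{-\beta d(B,B')}e^{-|x-x_j|^2/4}.$$

Normalize these vectors, apply (A.5), and restore $r$. Minkowski's inequality in $x$ and (A.1) bound the $(B,B')$ block, in the norm $\|\cdot\|_{(m)}$, by a constant times

$$g\,r\sqrt{m/n}\;e^{-\beta d(B,B')}/|z|.$$

Each block is holomorphic in $z$ and vanishes at infinity. By Cauchy's formula, its supremum over $|z|\ge Z$ is at most its average norm on $|z|=Z/2$. Markov's inequality and a union bound over the pairs of columns give the second term of (7). This proves Lemma 1.

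## Appendix II: Maximum principle for signed couplings

For large $N$ we have $\kappa(x)\ge\kappa_0>0$ on $|x|\le3$, with an absolute constant $\kappa_0$. Fix $\beta$ by $e^{\beta-1}=8/\kappa_0$.

### A. Eigenfunctions

Write $z=\varrho e^{i\omega}$ and $\delta=|1-e^{i\omega}|$. Normalize $h$ so that $\max|h|=1$ and $h(x_0)=e^{-i\omega}$ at a point $x_0$ in a column $B_0$. The eigenvalue equation gives $\max_B\|h\|_B\lesssim1+\varepsilon_0\max_B\|h\|_B$, so this maximum is $O(1)$. Evaluation at $x_0$ then gives $\varrho\le1+O(\varepsilon_0)\le2$.

Put

$$v=1-h,\qquad F=\operatorname{Re}v,\qquad F_1=1-\operatorname{Re}(e^{i\omega}h).$$

Then $F\ge|v|^2/2$, $F_1(x_0)=0$ and $|v(x_0)|=\delta$. Moreover,

$$F_1=F+\tfrac12\delta^2-\operatorname{Re}[(1-e^{i\omega})v]\le2F+\delta^2. \tag{A.7}$$

Since $(\Pi+E)1=1$, the eigenvalue equation and its real part read

$$zv=\Pi v+Ev+z-1, \tag{A.8}$$

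$$\Pi F+(\varrho-1)=\varrho F_1-\operatorname{Re}(Ev). \tag{A.9}$$

With the weights $w_B=e^{(\beta-1)d(B,B_0)}$, define

$$\mu=\max_B\frac{\|F\|_{L^1(B)}}{w_B},\qquad f=\max_B\frac{\|F\|_B}{w_B},\qquad b=\max_B\frac{\|v\|_B}{\sqrt{w_B}},\qquad \Omega=f+b^2.$$

We show that $\Omega=0$. Sobolev embedding gives $\delta\lesssim b$. Since $\operatorname{Re}(Ev)=(\operatorname{Re}E)F-(\operatorname{Im}E)\operatorname{Im}v$, the hypotheses on $E$ give

$$\|\operatorname{Re}(Ev)\|_B\lesssim\varepsilon_0(f+\delta b)\,w_B\lesssim\varepsilon_0\Omega\,w_B.$$

First evaluate (A.9) at $x_0$. Both terms on the left are nonnegative, so

$$\|F\|_{L^1(B_0)}+(\varrho-1)\lesssim\varepsilon_0\Omega. \tag{A.10}$$

Agmon's inequality on the unit square, $\sup_{B_0}|v|^2\lesssim\|v\|_{L^2(B_0)}\|v\|_{B_0}$, then gives $\delta^2\lesssim\sqrt{\varepsilon_0}\,\Omega$.

Next let $B'\ne B_0$, and let $B$ be a neighbor of $B'$ one step closer to $B_0$. Integrating (A.9) over $B$ and using (A.7) gives

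$$\kappa_0\|F\|_{L^1(B')}\le4\|F\|_{L^1(B)}+O(\sqrt{\varepsilon_0}\,\Omega)\,w_B .$$

Since $w_{B'}=8w_B/\kappa_0$, this and (A.10) yield $\mu\le\mu/2+O(\sqrt{\varepsilon_0}\,\Omega)$. Hence $\mu\lesssim\sqrt{\varepsilon_0}\,\Omega$.

Finally, $\Pi$ is smoothing: $\|\Pi\psi\|_B\lesssim\sum_{B'}e^{-d(B,B')^2/4}\|\psi\|_{L^1(B')}$. Because $\|v\|_{L^1(B)}\le\sqrt{2\mu w_B}$, Eq. (A.8) gives

$$b\lesssim\sqrt\mu+\varepsilon_0b+\delta+(\varrho-1).$$

Using $(\varrho-1)^2\le\varrho-1$, we obtain $b^2\lesssim\sqrt{\varepsilon_0}\,\Omega$. Likewise, (A.9) and the identity in (A.7) give

$$f\lesssim\mu+\varepsilon_0\Omega+\delta^2+\delta b\lesssim\sqrt{\varepsilon_0}\,\Omega .$$

Thus $\Omega\lesssim\sqrt{\varepsilon_0}\,\Omega$, with a constant independent of $L$. For small $\varepsilon_0$ this forces $\Omega=0$, so $h=1$ and $z=1$.

### B. Generalized eigenfunctions

Suppose that $E$ is real and $(\Pi+E)h=h+1$. We may take $h$ real. The function $F=\max h-h$ is nonnegative, vanishes at some $x_0\in B_0$, and satisfies

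$$\Pi F+1=F-EF.$$

Define $\mu$ and $f$ as above. Evaluation at $x_0$ gives $\|F\|_{L^1(B_0)}+1\lesssim\varepsilon_0f$. Integration over columns gives $\mu\lesssim\varepsilon_0f$. Smoothing gives $f\lesssim\mu+1+\varepsilon_0f\lesssim\varepsilon_0f$. Hence $f=0$, contradicting $1\lesssim\varepsilon_0f$. This proves Lemma 2.

## Appendix III: Construction of the defects

Fix $Q=Q_p$ and $U=U_p$. We regard $U$ as a subset of the plane and extend operators by zero to $\mathcal H$ over the plane. Let $\Pi_0$ be convolution with the untruncated Gaussian density $\kappa_\infty$. The assumption $t\ge t_0$ implies $g\to\infty$. Since $\gamma g^2\le g_{\mathcal E}^2+(1-g_{\mathcal E})^2$, we have $|g_{\mathcal E}|\gtrsim g$. Also $t/g\to0$.

Take $m=9\log\log N$ and $Z=t$ in Lemma 1. The right side of (7) is then $o(t)$, and the failure probability is $o(1)$. For large $t_0$ we obtain $\|T_U(z)\|<|z|$ on $|z|\ge t$. By (6), this proves (a).

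For (b), we construct a fixed compact operator $D$, with an eigenvalue of modulus greater than 3 and none of modulus 1, such that

$$\sup_{|\zeta|\ge1}\big\|t^{-1}T_U(t\zeta)-D\big\|\le O(1/t)+o(1) \tag{A.11}$$

holds with $\mathbb P_p$-probability $1-o(1)$.

### A. A density defect for random placement

Let $X$ be a real smooth function, compactly supported in the interior of $Q$, with $\int X=0$. Define

$$Dh=\Pi_0(Xh)-(\Pi_0X)(\Pi_0h).$$

Its kernel $\kappa_\infty(x-y)[X(y)-\Pi_0X(x)]$ is a Schwartz function, so $D$ is compact on $\mathcal H$ and Hilbert-Schmidt on $L^2$. Fourier transformation gives, with a positive constant,

$$\operatorname{tr}D^2=\text{const}\cdot\int|\hat X(k)|^2\left(e^{-|k|^2/4}+e^{-5|k|^2/4}-2e^{-|k|^2/2}\right)dk .$$

Suppose that this vanished for all $X=\partial_1\psi$ with $\psi$ smooth and supported inside $Q$. By polarization, the inverse Fourier transform of $k_1^2$ times the bracket would vanish near the origin. It is real analytic and not identically zero, so this is impossible.

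We can thus choose $X$ with $\operatorname{tr}D^2\ne0$. By Lidskii's theorem, $D$ has a nonzero eigenvalue. Its eigenfunction is a Schwartz function and so belongs to $\mathcal H$. Multiplying $X$ by a suitable constant gives the required spectrum.

Under $\mathbb P_p$, place the $\mathcal E$ neurons independently with density proportional to $1+tX/g_{\mathcal E}$, and keep the wiring rule. The law of $\mathcal F$ is unchanged because $\int X=0$. The positions are still admissible with probability $1-o(1)$. Now $\nu_{\mathcal E}-dx$ equals $(t/g_{\mathcal E})X\,dx$ plus a centered term that obeys the bounds of Appendix I A. In (A.2), the first part contributes $t(D+o(1))$. The centered parts and the wiring term contribute $o(t)$, as in (a). This proves (A.11).

If $Q$ contains at most $2n$ neurons, the conditional second moment of the likelihood ratio is at most

$$\exp[O(nt^2/g^2)]=\exp[O(\varepsilon^2\log N)].$$

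This gives (c) for small $\varepsilon$.

### B. A wiring defect for regular placement

Let $Q'$ be the left neighbor of $Q$. On $Q'$, let $\varphi$ be a fixed positive multiple of the horizontal coordinate, centered at its average over the $\mathcal E$ neurons in $Q'$. Set $\varphi=0$ elsewhere. As $N\to\infty$, $\varphi$ converges to the function $\varphi_0$ centered at the middle of $Q'$.

Put $\tau=t^2/g_{\mathcal E}^2=o(1)$. Under $\mathbb P_p$, for each $\mathcal E$ synapse onto an $\mathcal E$ neuron in $Q$, add $\tau\varphi(x_j)/n_{\mathcal E}$ to the probability of each source $j\in\mathcal E$. The additions sum to zero, and they change each probability by a factor $1+O(\tau)$. The second moment of the likelihood ratio is at most

$$\exp[O(nK\tau^2)]=\exp[O(\varepsilon^4\log N)],$$

which gives (c) for small $\varepsilon$.

Let $\mathbf a$ be the indicator vector of the $\mathcal E$ neurons in $Q$. Let $\mathbf b_j=\varphi(x_j)/n_{\mathcal E}$ for $j\in\mathcal E$, and $\mathbf b_j=0$ otherwise. The mean matrix is now

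$$SW+(t^2/g_{\mathcal E})\,\mathbf a\mathbf b^T=\hat S\hat W,$$

where

$$\hat S(h,y)=Sh+(t/g_{\mathcal E})\,y\,\mathbf a,\qquad \hat Wu=(Wu,\;t\,\mathbf b^Tu).$$

Center $J$ at this mean, and define $T_U$ on $\mathcal H\oplus\mathbb C$ using $\hat S$ and $\hat W$. Equation (6) still holds. Appendix I B and C apply, because the two added vectors are each supported in one column and have entries $O(1)$ and $O(g/n)$, respectively. The wiring term is therefore $o(t)$.

We have $\mathbf b^T\mathbf a=0$. By Appendix I A, $W\mathbf a/g_{\mathcal E}\to\Pi_01_Q$ in $\mathcal H$, and $\mathbf b^TS$ converges in norm to $h\mapsto\int\varphi_0h$. Hence (A.11) holds with

$$D(h,y)=\Big(y\,\Pi_01_Q,\ \int\varphi_0h\Big).$$

The nonzero eigenvalues of $D$ are $\pm(\int\varphi_0\,\Pi_01_Q)^{1/2}$. The integral is positive, since $\Pi_01_Q$ increases strictly from left to right across $Q'$. A sufficiently large multiple in the definition of $\varphi$ gives the required spectrum.

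### C. Eigenvalues of the defect

Write $D=D_0+D_1$, where $D_0$ has finite rank and $\|D_1\|\le1/4$. Let $\eta\le1/4$ bound the left side of (A.11), and put $P(\zeta)=t^{-1}T_U(t\zeta)-D_0$. This operator has finite rank and norm at most $1/2$. For $|\zeta|\ge1$,

$$\det\Big(1-\frac{T_U(t\zeta)}{t\zeta}\Big)=\det\Big(1-\frac{P}{\zeta}\Big)\,\det\big(1-(\zeta-P)^{-1}D_0\big).$$

The first factor does not vanish. The second is a determinant of fixed size. It is uniformly within $O(\eta)$ of $\det(1-(\zeta-D_1)^{-1}D_0)$, whose zeros in $|\zeta|\ge1$ are the eigenvalues of $D$ there. Let $M$ be their number, counted with multiplicity.

For small $\eta$, apply Rouché's theorem to the exterior of the unit circle and to a small disc around an eigenvalue of modulus greater than 3. Together with (6) and $\|J_U\|<t$, it shows that $\mathbf C_U$ has exactly $M$ eigenvalues of modulus greater than $t$, and that at least one exceeds $3t$. By (A.11), $\eta$ is small enough once $t_0$ and $N$ are large. This proves (b) and completes the proof of Lemma 3.
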